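# Generic identifiability and differential analysis of binary Markov networks under unknown misclassification

Claude

*Autonomous unpublished manuscript*

## SUMMARY

Presence–absence records of a microbial community contain false negatives and false positives, at rates that differ between taxa and between groups. We ask when a pairwise Markov random field can be recovered from such records without replicates or known error rates. Errors are assumed conditionally independent, and each record is positively associated with the true state.

For networks of bounded degree with large connected components, the answer is a condition on the graph: every vertex, and every pair of adjacent vertices, must have at least three outside neighbours. If this holds, then for almost every choice of interactions the network and all error rates are identified among networks obeying the degree bound. Short cycles, cliques and strong interactions are allowed. If it fails and the error rates are positive, a different network with at most one extra edge produces the same data. One calibrated taxon per component removes the restrictions on degree and size. The exceptional null set cannot be dispensed with.

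When the parameters are also bounded and locally separated from a null set, we obtain a rate-optimal global test for differential networks and a procedure that controls the false discovery rate asymptotically, with different unknown error rates in the two groups.

*Some key words:* Differential network; Identifiability; Ising model; Misclassification; Multiple testing.

## 1. INTRODUCTION

### 1.1. *Markov random field model with misclassification*

Cai et al. (2019) compare microbial communities by dichotomizing abundances and fitting a binary Markov random field to each group. They note that a zero may mean absence or failure of detection,that small counts may be sequencing errors, and that conclusions may depend on the cut-offs. Each of these remarks separates the recorded state of a taxon from its true state.

Let the true states $X\in\{-1,1\}^p$ have distribution

$$
P(x)\propto\exp\Big(\sum_{r<t}\theta_{rt}x_rx_t+\sum_rh_rx_r\Big).\tag{1}
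$$

The graph $G=(V,E)$ records the nonzero entries of the symmetric matrix $\Theta=(\theta_{rt})$. We observe only $Y\in\{-1,1\}^p$, where

$$
\mathrm{pr}(Y=y\mid X=x)=\prod_rA_r(y_r,x_r).\tag{2}
$$

Each $A_r$ is an unknown nonnegative $2\times2$ matrix with unit column sums. Throughout, $\det A_r>0$, so that sensitivity and specificity sum to more than one.

Suppose that the abundances are conditionally independent given $X$, each depending only on its own taxon's state. Then all fixed cut-offs with $\det A_r>0$ give (2) with the same $\Theta$. The network is thus a target that does not depend on the cut-offs.

### 1.2. *Differential network analysis*

Given independent samples from two populations, we test

$$
H_0:\Theta_1=\Theta_2,\qquad H_{0,rt}:\theta_{rt,1}=\theta_{rt,2}\quad(r<t),\tag{3}
$$

allowing the fields $h$ and error matrices $A$ to differ. A test that treats $Y$ as $X$ can mistake a change in detectability for a change in the network. The first question is therefore whether the law of $Y$ determines $\Theta$ at all.

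Bresler et al. (2013) gave a three-vertex example in which it does not. Goel et al. (2019) learn general Ising models when the flip probabilities are known. With unknown rates, a tree is determined among trees up to exchanges of leaves with their neighbours (Katiyar et al., 2020; Casanellas et al., 2024). For general Gaussian graphs, Zahin et al. (2022) recover an equivalence class that leaves the edges inside biconnected components unresolved. Anandkumar & Valluvan (2013) treat latent models with long cycles under correlation decay, and Le (2026) uses cycles to calibrate channels in a different, loop-based model. We know of no characterization for (1) and (2) on general graphs.

### 1.3. *Our contribution*

Theorem 1 gives a necessary and sufficient condition for generic identifiability on all graphs of bounded degree with large components. There are exactly two obstructions: a vertex of degree at most two, and two adjacent vertices of degree three that share their other neighbours. Theorem 2 shows that no bound on the minimum degree gives identifiability at every parameter value. Theorems 3–5 provide estimation and testing under boundedness and a quantitative version of genericity.

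The proof converts a second representation of the data into a symmetry of the tensor $P$. We show that a correct error matrix at one vertex forces correct matrices at its neighbours. We then show that a sparse rival model must be correct somewhere near any long shortest path.

Several tools are borrowed. Generic identifiability is used in the sense of Allman et al. (2009), and differentiating a family of alternative decompositions is familiar from tensor identifiability (Chiantini & Ottaviani, 2012). The bilinear form in Lemma 4 is a standard invariant (Wong & Christensen, 2001). The estimator builds on greedy screening (Bresler, 2015), interaction screening (Vuffray et al., 2016) and inversion of the noise (Goel et al., 2019). The maximum statistic and truncated threshold follow Cai et al. (2019).

## 2. GLOBAL AND MULTIPLE TESTING UNDER MISCLASSIFICATION

### 2.1. *Notation and problem set-up*

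Let $N(r)$ be the set of neighbours of $r$ and $N[r]=N(r)\cup\{r\}$. Put $u_r=h_r+\sum_t\theta_{rt}x_t$ and $x_T=\prod_{r\in T}x_r$. Let $H_T$ be the sum of the terms in the exponent of (1) that involve a vertex of $T$, and define $\chi_T=x_T\exp(-H_T)$. Then

$$
E\{\chi_T(X)f(X)\}=0\quad\text{if $f$ is free of some variable in $T$.}\tag{4}
$$

For a function $f$, let $f^A(y)=\sum_xf(x)\prod_kA_k^{-1}(x_k,y_k)$, where only the variables of $f$ are involved. Thus $E\{f^A(Y)\mid X\}=f(X)$.

Primes denote quantities computed at a trial value $(\Theta',h',A')$. We write $E_n$ for the sample mean and $E'f=E_nf^{A'}(Y)$. The indicator function is $1(\cdot)$. Constants $c,C$, and the tuning constants below, depend only on the quantities $d,\lambda,\kappa,\rho$ of §3.1 and on bounds for $n_1/n_2$.

### 2.2. *Initial estimator*

For each $j$, start with $S_j=\emptyset$ and repeat the following step a fixed number of times. Take a finite net of the functions of the variables in $S_j\cup\{j\}$ that are bounded by $2(2/\kappa)^{|S_j|+1}$. For each $f$ in the net, find a $k\notin S_j\cup\{j\}$ maximizing $|E_n\{f(Y)Y_k\}|$. Add all these vertices to $S_j$.

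Next fix $r$. Let $V_1,V_2,V_3$ be the vertices reachable from $r$ in at most $2d+3$, $2d+4$ and $2d+5$ steps, a step leading from $j$ to a member of $S_j$. A candidate specifies:

- $h'_j$ and symmetric $\theta'_{jk}$ for $j\in V_1$ and $k\in V_2$;
- $A'_k$ for $k\in V_2$, with $A'_k=I$ elsewhere.

These rows and matrices must obey the bounds of Assumption 3. Minimize

$$
\max_{j\in V_1}\ \max_{T\subseteq V_3\setminus\{j\}}\big|E'(x_T\chi'_{\{j\}})\big|\tag{5}
$$

over a finite net of candidates, and retain $h'_r$, $A'_r$ and row $r$ of $\Theta'$. Average the two estimates of each interaction, and set to zero those of magnitude at most $\rho/2$. Call the resulting graph $\hat G$.

### 2.3. *Derivation of the standardized entrywise statistics*

Neighbourhoods in this subsection refer to $\hat G$. For each $r$, choose by a fixed rule a path $r,v,l$ with $l\notin N[r]$. Let $\mathcal T_r$ consist of the sets $T$ with $|T|\ge3$ that lie in some $N[k]$ and contain $v$ or $\{r,l\}$. For $s=\pm1$ define

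$$
J'_{T;k,s}=1(T\subseteq N[k])\,E'\{\chi'_T\,1(x_k=-s)\,e^{2su'_k}\}.
$$

One cycle updates the trial value as follows. First solve

$$
E'\chi'_T=\sum_{k,s}J'_{T;k,s}\,c_{k,s}\qquad(T\in\mathcal T_r)\tag{6}
$$

by least squares. Only $k\in N[v]\cup\{N(r)\cap N(l)\}$ occur. Retain $\hat c_{r,\pm1}$, and multiply $A'_r$ on the right by the matrix with unit column sums and $(-s,s)$ entry $\hat c_{r,s}$.

For each edge $e$, still using the old trial value, set

$$
\check\theta_e=\theta'_e+\frac{E'\chi'_e-\sum_{k,s}J'_{e;k,s}\hat c_{k,s}}{E'\exp(-H'_e)}=\theta'_e+E'\psi'_e.\tag{7}
$$

Here $\psi'_e$ is the linear combination of $\chi'_e$ and the $\chi'_T$ obtained by inserting the least squares formula. Finally, with the updated $A'$ and $\Theta'$ and with $\bar u_r=\sum_t\theta'_{rt}x_t$, set

$$
\exp(2h'_r)=E'\{1(x_r=1)e^{-\bar u_r}\}\big/E'\{1(x_r=-1)e^{\bar u_r}\}.
$$

Run $\lceil\log_2n\rceil+1$ cycles. In the last one put $\check s_e=E_n[\{(\psi'_e)^{A'}(Y)\}^2]$. For non-edges put $\check\theta_e=\check s_e=0$.

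### 2.4. *Implementation of the testing procedure*

Let $q$ be the number of pairs that are edges of $\hat G_1$ or $\hat G_2$. For these pairs define

$$
W_e=\frac{\check\theta_{e,1}-\check\theta_{e,2}}{(\check s_{e,1}/n_1+\check s_{e,2}/n_2)^{1/2}}.
$$

The global test rejects when $\max_eW_e^2\ge2\log q-\log\log q+z_\alpha$, where $\exp(-\pi^{-1/2}e^{-z_\alpha/2})=1-\alpha$.

Let $\Psi(t)$ be the two-sided standard normal tail probability and $R(t)=\#\{e:|W_e|\ge t\}$. Put $b_q=(2\log q-2\log\log q)^{1/2}$ and

$$
\hat t=\inf\big[\,0\le t\le b_q:\ q\Psi(t)\le\alpha\max\{R(t),1\}\,\big],
$$

with $\hat t=(2\log q)^{1/2}$ if the set is empty. Reject $H_{0,e}$ when $|W_e|\ge\hat t$. No other pair is rejected.

## 3. THEORETICAL PROPERTIES

### 3.1. *Assumptions*

Fix an integer $d\ge3$.

*Assumption 1.* Every vertex has at least three neighbours, and every pair of adjacent vertices has at least three neighbours outside the pair.

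Equivalently, deleting at most two vertices never leaves a component with fewer than three vertices. Every graph of minimum degree four qualifies, as does every triangle-free graph of minimum degree three.

*Assumption 2.* Every vertex is at distance $2d+2$ from some other vertex.

If degrees are at most $d$, this holds whenever all components have more than $d^{2d+2}$ vertices. The remaining assumptions are used only for estimation and testing.

*Assumption 3.* For every $r$, $|N(r)|\le d$, $|h_r|+\sum_t|\theta_{rt}|\le\lambda$ and $\det A_r\ge\kappa>0$.

Let $E_r$ be the set of edges in the ball of radius $4d+4$ about $r$. Under Assumptions 1 and 2, §A.5 defines a closed Lebesgue-null set $\mathcal N_r\subset\mathbb R^{E_r}$. It contains the coordinate hyperplanes and depends only on $d$ and the isomorphism type of the rooted ball.

*Assumption 4.* For every $r$, the vector $(\theta_e:e\in E_r)$ is at distance at least $\rho>0$ from $\mathcal N_r$.

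Assumption 4 does not exclude any further graph. Draw the interactions independently and uniformly from $[-\lambda/(2d),\lambda/(2d)]$. There are finitely many types of ball, so the probability of a violation at $r$ tends to zero uniformly as $\rho\to0$. Each violation is independent of all but boundedly many others. By the Lovász local lemma, Assumption 4 can therefore be met with one $\rho=\rho(d,\lambda)$ on every graph of degree at most $d$ satisfying Assumptions 1 and 2, whatever $p$ is.

### 3.2. *Identifiability*

**THEOREM 1.** (i) *Let $G$ satisfy Assumption 1. There is a closed null set $\mathcal N\subset\mathbb R^E$ with the following property. Let $\Theta\notin\mathcal N$, let $h$ and $A$ be arbitrary, and let $(\Theta',h',A')$, on any graph, give the same law of $Y$. Then $(\Theta',h',A')=(\Theta,h,A)$, provided that either*

(a) *Assumption 2 holds and the graph of $\Theta'$ has maximum degree at most $d$; or*

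(b) *$A'_r=A_r$ for at least one vertex $r$ in each component of $G$.*

(ii) *Let $G$ have no isolated vertex and violate Assumption 1. For every $\Theta$ with graph $G$, every $h$ and every $A$ with positive entries, there is a model with $\Theta'\ne\Theta$ and the same law of $Y$. Its graph has at most one edge outside $E$.*

*Remark 1.* Consider graphs of maximum degree less than $d$ that satisfy Assumption 2, and positive error rates. By Theorem 1, the network is generically identifiable among networks of degree at most $d$ if and only if Assumption 1 holds. At the pair of models in (ii), no level-$\alpha$ test of $H_0$ has power above $\alpha$, at any sample size.

**THEOREM 2.** *For every $m\ge3$ there are a degree bound $d$ and a graph of minimum degree at least $2m-1$ that obeys this bound and Assumptions 1 and 2, and on which two models with different interactions give the same law of $Y$.*

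### 3.3. *Limiting null distribution and optimality of the global test*

**THEOREM 3.** *Let Assumptions 1–4 hold and $n\ge C\log p$. With probability at least $1-p^{-1}$, $\hat G=G$ and every entry of $(\Theta,h,A)$ is estimated to within $C(\log p/n)^{1/2}$, using $O(np^2)$ arithmetic operations. On the same event,*

$$
\max_{e\in E}\big|\check\theta_e-\theta_e-E_n\psi_e^A(Y)\big|\le C\log p/n,\tag{8}
$$

*where $\psi_e$ is the population version of $\psi'_e$.*

**THEOREM 4.** *Let both populations satisfy Assumptions 1–4, with $n_1\asymp n_2\asymp n$, $p\to\infty$ and $(\log p)^3=o(n)$.*

(i) *Under $H_0$, for every $z$,*

$$
\mathrm{pr}\big(\max_eW_e^2-2\log q+\log\log q\le z\big)\to\exp(-\pi^{-1/2}e^{-z/2}).
$$

(ii) *The power tends to one if $\max_e|\theta_{e,1}-\theta_{e,2}|\ge C(\log p/n)^{1/2}$.*

(iii) *Suppose that some model meets the bounds $\lambda$ and $\rho$ strictly. Along a sequence of dimensions $p$, no level-$\alpha$ test has worst-case power above $\alpha+o(1)$ at separation $c(\log p/n)^{1/2}$, even if all $A_r$ are known to equal $I$.*

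### 3.4. *False discovery rate control in multiple testing*

**THEOREM 5.** *Under the conditions of Theorem 4 and $(\log p)^5=o(n)$, the false discovery proportion is at most $\alpha+o_p(1)$ and the false discovery rate is at most $\alpha+o(1)$. With probability tending to one, all pairs with $|\theta_{e,1}-\theta_{e,2}|\ge C(\log p/n)^{1/2}$ are rejected.*

## 4. DISCUSSION

In a sufficiently connected network, the neighbours of a taxon carry the information that replicate measurements would otherwise provide. Under our assumptions, unknown misclassification changes the detectable difference only by a constant factor.

The constants in §2.2 come from compactness and may be very large. That estimator shows what is attainable, but it is not a practical algorithm, and we report no numerical study. Model (2) also excludes dependent errors, such as those caused by normalization to a unit sum. We have not classified small components without a calibrated taxon, nor described which interactions remain identified when Assumption 1 fails.

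## APPENDIX

### A.1. *Symmetries of Ising weights*

We regard functions on $\{-1,1\}^V$ as tensors, on which a $2\times2$ matrix can act at any vertex. Let $Z=\mathrm{diag}(1,-1)$, and let $\sigma$ exchange the two states. An invertible matrix is *monomial* if it is diagonal or antidiagonal.

An *Ising weight* $Q$ is a nonzero multiple of a function of the form (1). It satisfies $\sigma_cQ/Q=e^{-2x_cu_c}$. A *symmetry* of $Q$ is an invertible product $g=\bigotimes_cg_c$ with $gQ\in\mathbb RQ$. An *infinitesimal symmetry* is a sum $\xi=\sum_c\xi_c$ with $\xi Q\in\mathbb RQ$. Both restrict to connected components. If all factors or summands are diagonal, they are all scalar, since $Q$ has no zeros.

Fields can be removed by conjugating with diagonal matrices. With zero fields $Q$ is even, so a linear relation splits into even and odd parts. The matrices $I,\sigma$ preserve parity, whereas $Z,Z\sigma$ reverse it.

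*Generic* means outside a closed null set of interactions. Vectors that are analytic in the interactions are generically independent if they are independent at one point, possibly with some interactions zero. The *coefficient* of a function at $S$ is its coefficient of $x_S$.

Call a vertex *loose* if it has degree at most one, or if it has degree two and lies in a triangle with another vertex of degree two. Under Assumption 1, neither $G$ nor any $G-v$ has a loose vertex.

**LEMMA 1.** *Let $\xi$ be an infinitesimal symmetry of a generic Ising weight on any graph.*

(i) *The matrix $\xi_a$ is diagonal at every vertex $a$ that is not loose.*

(ii) *If all components have at least three vertices and every $\xi_c$ has zero diagonal, then $\xi=0$.*

*Proof.* Work with zero fields on a component with at least three vertices. Write the off-diagonal part of $\xi_c$ as $\mu_c\sigma+\beta_cZ\sigma$.

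The even part says that $\sum_c\mu_c\sigma_cQ\in\mathbb RQ$. The coefficients of $Q$ at $\emptyset$ and at all pairs are generically nonzero, as positive interactions show. Comparing them gives $\mu_a+\mu_b=0$ for all $a\ne b$. Hence $\mu=0$.

The odd part says that $\sum_c\beta_cx_ce^{-2x_cu_c}$ is linear. In case (ii) it is zero, and its summands are independent at $\Theta=0$. This proves (ii).

For (i), consider the cubic coefficients. Leaves contribute to none, and the other loose vertices contribute only to their own triangles. Discard those unknowns and those triangles. Give all edges the same interaction $t$, divide by $\tanh^2(2t)$ and let $t\to0$. The equation for a triple then says that the $\beta_c$ sum to zero over the members adjacent to both others.

This limiting system is injective:

- A vertex with two non-adjacent neighbours has $\beta_c=0$.
- So does a vertex in a clique of size four, by the four triangle equations.
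- Every remaining non-loose vertex has degree two and forms a triangle with two vertices of the preceding kinds.

The original system is therefore generically injective. $\square$

The symmetries form a real algebraic group, whose identity component has finite index. Lemma 1 thus has two consequences for generic weights. Some positive power of any symmetry is diagonal at all non-loose vertices. If no vertex is loose, the group is finite modulo scalars.

A *family* will mean a smooth function on an open set of parameters $(\Theta,h)$ for $G$. We shrink this set freely to avoid finitely many closed null sets.

**LEMMA 2.** *Let Assumption 1 hold, and let $g$ be a family of symmetries of $Q=P|_{x_v=-1}$. If $g_m$ is diagonal throughout the family, then $g$ is scalar on the component of $G-v$ containing $m$.*

*Proof.* Restrict to that component. It suffices to show that $g_a$ is diagonal for every neighbour $a$ of $m$. Differentiating $gQ\in\mathbb RQ$ in $\theta_{am}$ gives

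$$
Z_m(Z_a-\tilde Z_a)Q+\sum_cg_c^{-1}\dot g_c\,Q\in\mathbb RQ,\qquad\tilde Z_a=g_a^{-1}Zg_a,
$$

where $g_m^{-1}\dot g_m$ is diagonal. Remove the fields and write $Z-\tilde Z_a=\gamma Z+\beta Z\sigma+\nu\sigma$. The even part of the relation is a dependence among

$$
Z_mZ_aQ,\qquad Z_mZ_a\sigma_aQ,\qquad Q,\qquad\sigma_cQ\quad(c\ne m),\tag{A1}
$$

with first two coefficients $\gamma$ and $\beta$.

We show that these vectors are generically independent. Let $V_a$ be the component of $a$ in $G-v-m$. It has at least three vertices. Specialize to a spanning tree in which the edge $am$ separates $V_a$ from the rest, with $\tanh\theta=t\in(0,1)$ on every tree edge. All coefficients of $Q$ at even sets $S$ are then nonzero.

Put $\epsilon_c=(-1)^{1(c\in S)}$ and $\varpi=\prod_{c\in V_a}\epsilon_c$. After division by the coefficient of $Q$, the coefficients of (A1) at $S$ are

$$
t^{\varpi},\qquad-\epsilon_at^{\varpi},\qquad1,\qquad\epsilon_c\quad(c\ne m).
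$$

The signs $(\epsilon_c)_{c\ne m}$ range freely. The first two functions contain the distinct monomials $\varpi$ and $\epsilon_a\varpi$, each of degree at least two, and all other terms are affine. This proves independence.

Hence $\gamma=\beta=0$ and $\tilde Z_a=Z-\nu\sigma$. Since $\tilde Z_a^2=I$, we get $\nu=0$. So $g_a$ commutes with $Z$. $\square$

### A.2. *A correct vertex has correct neighbours*

A *rival on $\Lambda\subseteq V$* consists of $\Theta',h'$ and invertible real matrices $M_k$ such that $(\bigotimes_kM_k)P$ is $\exp(H'_\Lambda)$ times a function free of the variables in $\Lambda$. A model with the same law of $Y$ gives a rival on $V$, with $M_k=A_k'^{-1}A_k$. That matrix has unit column sums and positive determinant, so it equals $I$ if it is monomial.

Let $N'(j)$ denote neighbours in the graph of $\Theta'$. For fixed $j$ put

$$
L^{\pm}=\sum_sM_j(\pm1,s)\,P|_{x_j=s},\qquad B_k=M_k^{-1}e^{2\theta'_{jk}Z}M_k,\qquad B=\bigotimes_{k\ne j}B_k.
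$$

Being a rival on $\Lambda$ is equivalent to

$$
L^+=e^{2h'_j}BL^-\qquad(j\in\Lambda).\tag{A2}
$$

Each $B_k$ has determinant one and positive eigenvalues, and $B_k=I$ for $k\notin N'(j)$. If $k\in N'(j)$ and $M_k$ is not monomial, then no positive power of $B_k$ is monomial.

The existence of a rival with a given graph and given zero patterns of the $M_k$ does not depend on $h$, which can be absorbed into the $M_k$. It is a semialgebraic condition on $(e^{\theta_{rt}})$. A semialgebraic set with empty interior has null closure. Over one with nonempty interior, a witness can be chosen smoothly on some open subset (van den Dries, 1998, Chapters 3, 4, 6 and 7). To exclude a kind of rival generically, it therefore suffices to exclude families with fixed graph and fixed zero patterns.

**LEMMA 3.** *Let Assumption 1 hold. In a family of rivals on a set containing $N[v]$, suppose that $M_v$ is monomial. Then $N'(v)=N(v)$, and $M_a$ is monomial for all $a\in N(v)$.*

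*Proof.* Relabel the rival's states at $v$ so that $M_v$ is diagonal. Let $Q=P|_{x_v=-1}$ and $D_k=e^{2\theta_{vk}Z}$. By (A2) at $v$, the matrices $g_k=D_k^{-1}B_k$ form a symmetry of $Q$. It suffices to show that they are all scalar, for then $B_k=D_k$.

The symmetry group of $Q$ is finite modulo scalars. For $k\notin N(v)$, the matrix $g_k=B_k$ has positive eigenvalues and so is scalar. By Lemma 2, the only remaining possibility is a component $K\subseteq N(v)$ of $G-v$ on which no $B_k$ is diagonal. Assumption 1 gives $|K|\ge4$.

Let $Q_K$ be the factor of $Q$ on $K$. Then $Q'=(\bigotimes_{k\in K}M_k)Q_K$ is an Ising weight on the subgraph that the rival induces on $K$. This subgraph is connected, since $Q_K$ does not factorize. It therefore has a vertex $a$ with three neighbours or with two non-adjacent neighbours.

Increase $\theta_{va}$ and $h_a$ at unit speed. This fixes $Q$ up to a constant, and hence fixes $g$. Thus $\dot B_k=0$ for $k\in K\setminus\{a\}$, and $\dot B_a=2ZB_a$.

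For $k\in K$, the matrix $\dot M_kM_k^{-1}$ is diagonal exactly when $\dot B_k$ commutes with $B_k$. It is therefore diagonal for $k\ne a$ and not diagonal for $k=a$. Consequently

$$
\dot Q'/Q'=w(x_a)\exp\Big(-2x_a\sum_{k\in K}\theta'_{ak}x_k\Big)+\text{an affine function},\qquad w\not\equiv0.
$$

Fix $x_a$ with $w(x_a)\ne0$. The right side has a nonzero coefficient at a triple or at a non-edge. The left side has neither, because the rival's graph is fixed. This is a contradiction. $\square$

### A.3. *Some vertex is correct*

**LEMMA 4.** *Let Assumptions 1 and 2 hold. Consider a family of rivals on the ball of radius $2d+3$ about $r$, with $|N'(j)|\le d$ on that ball. Then $M_r$ is monomial.*

*Proof.* Suppose not. By Lemma 3, no $M_k$ within distance $2d+2$ of $r$ is monomial. Choose a shortest path $r=v_{-d-1},\ldots,v_{d+1}$, and write $i=v_{-1}$, $j=v_0$ and $k=v_1$. We use (A2) only at $j$. Since $M_j$ is not monomial, we may relabel its rows so that

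$$
L^-=\gamma P|_{x_j=1}+\delta P|_{x_j=-1},\qquad\gamma\delta\ne0.
$$

Put $T=N'(j)$.

*Step 1: neither $i$ nor $k$ lies in $T$.* Suppose that $k\in T$. Let $l=v_m$ be the first of $v_2,\ldots,v_{d+1}$ outside $T$, and put $D=\bigotimes_be^{2\theta_{lb}Z}$.

Since $l$ is not adjacent to $j$, changing $x_l$ from $-1$ to $1$ multiplies both $L^+$ and $L^-$ by $e^{2h_l}D$. Also $B_l=I$. Comparing (A2) at the two values of $x_l$ shows that

$$
g=B^{-1}D^{-1}BD
$$

fixes $L^-|_{x_l=-1}$. The factors of $g$ equal $I$ outside $N(l)$. At $a=v_{m-1}$ the factor is not diagonal, since otherwise $B_a$ would be monomial.

Let $Q=P|_{x_l=-1}$, let $Q_\pm$ be its slices at $j$, and put $F_\pm=(gQ_\pm-Q_\pm)/Q_\pm$. Then

$$
\gamma e^{u_j}F_++\delta e^{-u_j}F_-=0.
$$

The functions $F_\pm$ involve only variables within distance two of $l$, so they are free of $x_i$, whereas $u_j$ is not. Hence $F_\pm=0$, and $g$ is a symmetry of $Q$. Its factor at $v_{m-2}$ is $I$, so Lemma 2 makes $g_a$ scalar, a contradiction. The argument for $i$ is the same.

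*Step 2: every component of $G[T]$ has a neighbour outside $T\cup\{j,k\}$.* Suppose that a component $K$ has none. By Assumption 2 it is not a whole component of $G$. It is therefore adjacent to $j$ or $k$, and lies within distance $2d+2$ of $r$. Thus no positive power of any $B_a$, $a\in K$, is diagonal.

Fix $x_k=1$. Then $P|_{x_j=s}=\phi_s\otimes\varphi_s$, where $\phi$ is an Ising weight on $G[K\cup\{j\}]$. The tensors $\varphi_\pm$ are independent, because $i$ is adjacent to $j$. Since $\gamma\delta\ne0$, (A2) shows that $B_K=\bigotimes_{a\in K}B_a$ preserves the span of $\phi_+$ and $\phi_-$. With a suitable matrix at $j$, it is thus a symmetry of $\phi$.

By Lemma 1, every vertex of $K$ is loose in $G[K\cup\{j\}]$. The set $K$ is connected and, by Assumption 1, has at least three vertices. It must therefore be a triangle not adjacent to $j$. Deleting $k$ and one vertex of this triangle violates Assumption 1.

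Likewise, every component of $G[T]$ has a neighbour outside $T\cup\{j,i\}$.

*Step 3: an invariant gives a contradiction.* Take zero fields, and let $O=V\setminus(T\cup\{j\})$. The bilinear form

$$
\langle f,\tilde f\rangle=\sum_{y\in\{-1,1\}^T}y_Tf(y)\tilde f(-y)
$$

is a product of determinant forms, so $B$ preserves it. Apply it to (A2) at two configurations $x,\tilde x$ of $O$. Define

$$
\Omega(b)=\sum_yy_T\exp\Big(2\sum_{\{a,a'\}\subseteq T}\theta_{aa'}y_ay_{a'}+\sum_{a\in T}b_ay_a\Big),\qquad w(x)=\sum_{m\in O}\theta_{jm}x_m.
$$

After cancelling a positive factor, we obtain

$$
\sum_{s,\tilde s}\omega_{s\tilde s}\,e^{sw(x)+\tilde sw(\tilde x)}\,\Omega\{\Theta_{TO}(x-\tilde x)+(s-\tilde s)\Theta_{Tj}\}=0,\tag{A3}
$$

where $\omega_{s\tilde s}=M_j(1,s)M_j(1,\tilde s)-e^{4h'_j}M_j(-1,s)M_j(-1,\tilde s)$. The matrix $\omega$ is symmetric, and it is nonzero because $M_j$ is invertible.

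Put $z_i=e^{2\theta_{ji}}$ and $z_k=e^{2\theta_{jk}}$. Choose $x=1$ and $\tilde x=-1$ off $k$, and $x_k=\tilde x_k=\tau$. Then (A3) reads

$$
a_0(\omega_{++}z_k^{\tau}+\omega_{--}z_k^{-\tau})+\omega_{+-}(a_+z_i+a_-z_i^{-1})=0\qquad(\tau=\pm1),
$$

with $a_0,a_\pm$ free of $z_i$ and $z_k$.

If all interactions are positive, then $a_0,a_+>0$. Indeed, by Step 2 the relevant vector $b$ is nonnegative and has a positive entry in each component of $G[T]$. Every term in the power series of $\Omega(b)$ is nonnegative, and a spanning forest rooted at those entries supplies a positive term. Hence $a_0a_+\ne0$ generically, and the two equations give $\omega_{++}=\omega_{--}$.

Exchanging $i$ and $k$ gives a second equation in $(\omega_{++},\omega_{+-})$, with coefficients $\bar a_0,\bar a_\pm$. The determinant of the two equations is

$$
a_0(z_k+z_k^{-1})(\bar a_+z_k+\bar a_-z_k^{-1})-\bar a_0(z_i+z_i^{-1})(a_+z_i+a_-z_i^{-1}).
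$$

Its coefficient of $z_k^2$ is $a_0\bar a_+$, so it is generically nonzero. Thus $\omega=0$, a contradiction. $\square$

### A.4. *Proofs of Theorems 1 and 2*

*Proof of Theorem 1.* In case (a), Lemma 4 excludes every family with a non-monomial $M_r$. In case (b), repeated use of Lemma 3 does so. Outside a closed null set, therefore, all the matrices $A_r'^{-1}A_r$ are monomial and hence equal to $I$. The two laws of $X$ coincide, which proves (i).

For (ii), it suffices to find matrices $M_k$ arbitrarily close to $I$ that map $P$ to an Ising weight with different interactions and at most one new edge. Indeed, multiplying $M_k$ on the left by $\mathrm{diag}\{(1,1)M_k^{-1}\}$ gives it unit column sums and changes only the fields and the normalization. The matrices $A'_k=A_kM_k^{-1}$ are then valid error matrices, and the law of $Y$ is unchanged. We may take zero fields.

Suppose that $a$ has degree one or two. Apply $I+\epsilon\sigma$ at $a$. The factor $e^{x_au_a}$ becomes a positive even function of at most three variables, so its logarithm has only constant and pair terms. The derivative of this logarithm at $\epsilon=0$ is $e^{-2x_au_a}$, which is not constant. Hence the interactions change.

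Otherwise there are adjacent vertices $a,b$ of degree three with common neighbours $v,m$. Apply $I+\epsilon_a\sigma$ and $I+\epsilon_b\sigma$ to the factor $\exp(H_{\{a,b\}})$. Its logarithm is an even function of four variables, so only its quartic coefficient needs to vanish.

Write $t_{ab}=\tanh2\theta_{ab}$, and similarly for other edges. The derivative of the quartic coefficient in $\epsilon_a$ at zero is a nonzero multiple of $t_{ab}t_{av}t_{am}$. The implicit function theorem gives a curve of solutions. Along it, the derivative of the logarithm is a nontrivial combination of $e^{-2x_au_a}$ and $e^{-2x_bu_b}$. The coefficients of these two functions at $\{a,v\}$ and $\{b,v\}$ have determinant proportional to $t_{av}t_{bv}(1-t_{ab}^2)\ne0$. So the interactions change, and only $vm$ can be a new edge. $\square$

*Proof of Theorem 2.* For $0<t_1<\cdots<t_{2m}$, the function

$$
Q_t(x)=\prod_{j<k}(t_k-t_jx_jx_k)=\Big(\prod_kx_k^{k-1}\Big)\det\{(t_kx_k)^{i-1}\}_{k,i}
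$$

is an Ising weight on a clique, with $\tanh\theta_{jk}=-t_j/t_k$. After reordering columns, row $k$ of the determinant is $\{v(t_k^2),\,t_kx_kv(t_k^2)\}$, where $v(s)=(1,s,\ldots,s^{m-1})$.

Put $t_k'^2=(1-\epsilon)t_k^2+\epsilon t_1^2$. This affine substitution multiplies all the vectors $v(t_k^2)$ by one invertible matrix. The determinant for $t'$ is therefore proportional to the determinant for $t$ with $x_k$ replaced by $(t'_k/t_k)x_k$. It is affine in each $x_k$, so $Q_{t'}\propto(\bigotimes_kM_k)Q_t$, with $M_k\to I$ as $\epsilon\to0$ and with $M_1=I$. The interactions have changed.

Since $M_1=I$, any Ising model may be attached at vertex 1. Attach one on the $m$th power of a sufficiently long cycle, take $d=4m$, and normalize as in the preceding proof. $\square$

### A.5. *The local exceptional sets*

The set $\mathcal N_r$ is the closure of the set of interactions for which at least one of the following occurs.

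1. Some interaction in $E_r$ vanishes.
2. The weight $P$ has a non-scalar infinitesimal symmetry supported within distance $2d$ of $r$.
3. There is a rival as in Lemma 4, with each $N'(j)$ within distance $2d$ of $j$, for which $N'(r)\ne N(r)$ or some $M_k$, $k\in N[r]$, is not monomial.
4. For some path $r,v,l$ as in §2.3, there are functions $w_k$, $k\in N[v]\cup\{N(r)\cap N(l)\}$, not all zero, such that $\sum_kw_k(x_k)e^{-2x_ku_k}$ has zero coefficient at every $T\in\mathcal T_r$.

Relation (A2) at $j$ involves only interactions that touch $N'(j)\cup\{j\}$. Each condition therefore depends only on the interactions in $E_r$, and each is semialgebraic in their exponentials. Conditions 1–3 define null sets, by Lemmas 1, 3 and 4.

For condition 4, take differences in $x_r$ and $x_l$. The result is constant, and it involves only the common neighbours of $r$ and $l$, with their $w_k$ multiplied by nonzero constants. Lemma 1(ii) on $G-r-l$ shows that generically these $w_k$ vanish. In particular $w_v=0$. The difference in $x_v$ is affine, so Lemma 1(i) on $G-v$ shows that the remaining $w_k$ vanish. Thus $\mathcal N_r$ is null.

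The distance restriction in condition 3 is automatic under Assumption 4. If it failed at $j$, then $N'(j)\cup\{j\}$ would contain a nonempty set $K\not\ni j$, of diameter at most $2d$, at distance at least three from its other members. The two sides of (A2) would factor over disjoint sets of variables, giving $B_KP\propto P$. Since $B_K$ is diagonalizable with positive eigenvalues, $\sum_{k\in K}\log B_k$ would be an infinitesimal symmetry. This is excluded by condition 2 at a vertex of $K$.

### A.6. *Proof of Theorem 3*

Every statistic used involves a bounded number of variables. By Hoeffding's inequality and a union bound, with probability at least $1-p^{-1}$ all sample moments up to that order are within $\zeta=C(\log p/n)^{1/2}$ of their means. We work on this event, with $\zeta$ small.

*Screening.* Suppose that $S=S_j$ misses a neighbour of $j$. Let $\mathcal F$ be generated by the true states in $S$, and put $\varepsilon=X_j-E(X_j\mid\mathcal F)$ and $w=\sum_{k\notin S}\theta_{jk}X_k$. Then

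$$
E(\varepsilon w)=E\,\mathrm{cov}(\tanh u_j,w\mid\mathcal F)\ge\mathrm{sech}^2(\lambda)\,E\,\mathrm{var}(w\mid\mathcal F)\ge\rho^2\mathrm{sech}^4(\lambda).
$$

Also $E(\varepsilon Y_k)=\det(A_k)E(\varepsilon X_k)$. Hence some $k\notin S\cup\{j\}$ has $|E(\varepsilon Y_k)|\ge2\gamma$, where $2\gamma=\kappa\rho^2\mathrm{sech}^4(\lambda)/\lambda$.

A fine enough net contains a function close to $\varepsilon^A$, and the vertex selected for that function has $|E(\varepsilon X_k)|\ge\gamma$. The step thus lowers $E(\varepsilon^2)$ by at least $\gamma^2$. After $\lceil\gamma^{-2}\rceil+1$ steps we have $N(j)\subseteq S_j$ and $|S_j|\le C$. Screening costs $O(np^2)$ operations, which dominates the later stages.

*Local fit.* Now $V_1$ contains the ball of radius $2d+3$ about $r$, and $V_3$ contains all neighbours of $V_2$. The true parameter is a candidate, and it makes the population version of (5) zero.

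For any candidate, let $\Delta$ be the largest absolute conditional mean of $(x_T\chi'_{\{j\}})^{A'}(Y)$ given the true states outside $V_2$, over $j\in V_1$ and $T\subseteq V_2\setminus\{j\}$. These conditional means depend only on the states in $V_3\setminus V_2$. Each configuration of those states has probability at least $c$, and the $A_k^{-1}$ are bounded. The population version of (5) is therefore at least $c\Delta$.

If $\Delta=0$, the candidate is a rival on $V_1$. By §A.5, $N'(r)=N(r)$ and $A'_k=A_k$ on $N[r]$. Then (A2) shows that $h'_r$ and row $r$ of $\Theta'$ are correct.

The quantity $\Delta$ is continuous in boundedly many true and candidate parameters. There are finitely many types of local configuration, and Assumptions 3 and 4 confine the relevant parameters to compact sets. So the error at $r$ tends to zero uniformly as $\Delta\to0$. With a fine enough net and $n\ge C\log p$, the initial error is below any prescribed constant. In particular $\hat G=G$.

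*Refinement.* Let the trial value have entrywise error $\epsilon$, and let $c_{k,s}$ be the $(-s,s)$ entry of $A_k'^{-1}A_k$. Acting at $k$, this matrix multiplies $P$ by

$$
1+\sum_sc_{k,s}\{1(x_k=-s)e^{2su_k}-1(x_k=s)\}.
$$

Moreover $\chi'_T=\chi_T\exp(H_T-H'_T)$. For $|T|\ge2$, Taylor expansion and (4) give

$$
E'\chi'_T=E_n\chi_T^A+\sum_{k,s}J_{T;k,s}c_{k,s}+1(|T|=2)\,E(e^{-H_T})(\theta_T-\theta'_T)+O(\epsilon^2+\epsilon\zeta).\tag{A4}
$$

Here $J$ is the population version of $J'$, and $J'-J=O(\epsilon+\zeta)$.

By (4), the matrix $\{E(\chi_TX_{T'})\}$ indexed by $\mathcal T_r$ is triangular under inclusion. Its entries are bounded and its diagonal is at least $c$. The population matrix in (6) is this matrix times the coefficient matrix in condition 4. Its smallest singular value is thus at least $c$, by Assumption 4 and compactness.

Substituting (A4) into (6) and (7) yields

$$
\hat c_{r,s}-c_{r,s}=O(\epsilon^2+\zeta),\qquad\check\theta_e-\theta_e=E_n\psi_e^A+O\{(\epsilon+\zeta)^2\}.
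$$

The formula for $h_r$ is exact in the population and Lipschitz in its inputs. One cycle therefore reduces the error to at most $C(\epsilon^2+\zeta)\le\epsilon/2+C\zeta$. The last cycle starts with $\epsilon=O(\zeta)$, which proves the theorem. It also gives $\check s_e=\mathrm{var}(\psi_e^A)+O(\zeta)$. $\square$

### A.7. *Proofs of Theorems 4 and 5*

The function $\psi_e$ is bounded and involves only variables within distance six of $e$. By (4), $\psi_e^A$ has mean zero, and it is uncorrelated with $\psi_f^A$ when the edges $e,f$ are more than twelve apart.

Also by (4), $E\{\psi_e^A(Y)X_f\}=1(e=f)$. The Cauchy–Schwarz inequality then gives $\mathrm{var}(\psi_e^A-a\psi_f^A)\ge1$ for all real $a$ and $f\ne e$.

For $e\in E_1\cap E_2$, let $U_e$ be the standardized difference of the two linear terms in (8). Each $U_e$ is correlated with at most $C$ others, and all correlations have magnitude at most $1-c$. With probability tending to one, every null pair tested lies in $E_1\cap E_2$ and satisfies

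$$
|W_e-U_e|\le\eta_n=Cn^{-1/2}\log p.
$$

On the same event $q=|E_1\cup E_2|\asymp p$.

We use Theorem 1.1 of Zaitsev (1987). Let $S$ be a sum of independent centred vectors in $\mathbb R^m$ of norm at most $\tau$, and let $S^*$ be Gaussian with the same mean and covariance. For every Borel set $\mathcal B$, with $\eta$-neighbourhood $\mathcal B^\eta$,

$$
\mathrm{pr}(S\in\mathcal B)\le\mathrm{pr}(S^*\in\mathcal B^\eta)+C_m\exp\{-\eta/(C_m\tau)\},
$$

and the same holds with $S$ and $S^*$ exchanged.

Here $\tau=O(n^{-1/2})$, so taking $\eta$ to be a multiple of $\eta_n$ makes the remainder smaller than any given power of $p^{-1}$. Put $\gamma_n=n^{-1/2}(\log p)^{3/2}+p^{-1}$. For fixed $m$ and pairwise uncorrelated $U_{e_1},\ldots,U_{e_m}$,

$$
\mathrm{pr}\big\{\min_i|U_{e_i}|\ge t+O(\eta_n)\big\}=\Psi(t)^m\{1+O(\gamma_n)\},\tag{A5}
$$

uniformly for $0\le t\le2(\log q)^{1/2}$.

*Proof of Theorem 4.* Take $t^2=2\log q-\log\log q+z$, so that $q\Psi(t)\to\pi^{-1/2}e^{-z/2}$. Consider the $m$th factorial moment of the number of exceedances of $t\pm\eta_n$. By (A5), pairwise uncorrelated tuples contribute $\{q\Psi(t)\}^m+o(1)$.

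Divide any other tuple into the connected clusters of the correlation graph. There are $O(q^b)$ tuples with $b$ clusters. In the Gaussian approximation the clusters are independent. A cluster with at least two members has joint exceedance probability at most $C\exp\{-t^2/(2-c)\}=O(q^{-1-c'})$, for some $c'>0$. These tuples therefore contribute $o(1)$. The number of exceedances is asymptotically Poisson, which proves (i).

Theorem 3 gives $|W_e|\ge cn^{1/2}(|\theta_{e,1}-\theta_{e,2}|-C\zeta)$ for all tested pairs, which proves (ii).

For (iii), take $m\asymp p$ disjoint copies of the given model, with $A=I$. In the second population, increase one fixed interaction in a uniformly chosen copy by $\delta=c(\log p/n)^{1/2}$. The assumptions still hold for large $n$. The likelihood ratios for different copies are independent under the null. The chi-squared divergence of the mixture is thus at most $m^{-1}\exp(Cn\delta^2)$, which tends to zero for small $c$. $\square$

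*Proof of Theorem 5.* With probability tending to one, the number of false rejections at every threshold $t$ is at most

$$
R^*(t)=\sum_{e\in E_1\cap E_2}1(|U_e|\ge t-\eta_n).
$$

By (A5), its mean is at most $q\Psi(t)(1+C\gamma_n)$ and its variance is at most $Cq\Psi(t)+C\gamma_nq^2\Psi(t)^2$.

Fix $\epsilon>0$, and consider the $O(\log q)$ points $t_i\le b_q$ with $\Psi(t_i)=(1+\epsilon)^{-i}$. By Chebyshev's inequality, the probability that $R^*(t_i)>(1+\epsilon)q\Psi(t_i)$ for some $i$ is at most

$$
C_\epsilon\big[\{q\Psi(b_q)\}^{-1}+\gamma_n\log q\big]\to0.
$$

Outside this event, monotonicity gives $R^*(t)\le(1+\epsilon)^2q\Psi(t)$ throughout $[0,b_q]$.

If the set defining $\hat t$ is nonempty, its inequality holds at $\hat t$, and the false discovery proportion is at most $(1+\epsilon)^2\alpha$. Otherwise $\hat t=(2\log q)^{1/2}$, where the mean of $R^*$ tends to zero. This proves the bound on the proportion, and the bound on the rate follows by boundedness. The last assertion follows from the lower bound on $|W_e|$ above and $\hat t\le(2\log q)^{1/2}$. $\square$
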